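# Asymptotic non-crossing of space-time quantile regression at fixed monitoring stations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile curves fitted one level at a time are generally expected to cross. We examine this issue for the space-time quantile model of Di Battista et al. (2025), which penalises the Laplacian in space and the second derivative in time. We consider the exact minimiser of the estimation functional, a fixed network of stations sampled at $m$ equally spaced times, covariates constant in time, and smoothing parameters common to all levels. At a station the penalty acts as a first-order one, and the fit has kinks like a linear spline. We prove that, with probability $1-O(1/m)$, the fitted values are correctly ordered for all pairs of levels in a compact subinterval of $(0,1)$, however close, at all observed times bounded away from the ends of the operating periods. We assume independence over time, bounds on densities and second moments, and smoothing parameters of comparable size in a wide polynomial range. Missing data and arbitrary dependence between stations are allowed. For smooth distributions and a narrower range of smoothing parameters, the ordering extends to the times between observations, with probability tending to one. Between the stations, in contrast, the fitted fields can cross with probability tending to one.

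## KEYWORDS

Quantile crossing, Smoothing with roughness penalties, Spatio-temporal data

## 1. Introduction

Environmental data are usually collected by a small, permanent network of stations, each producing a long record with occasional gaps. The analyst often needs many quantiles of the recorded variable, for instance to obtain the probability that a pollutant exceeds a threshold at a given station. This is only meaningful if the estimated quantiles increase with the probability level.

Di Battista et al. (2025) estimate a space-time quantile field by minimising the pinball loss plus two roughness penalties, extending the space-only model of Castiglione et al. (2025). Each level is fitted separately, and the authors list the possible crossing of the fits among the issues left to future work. There is good reason to expect crossing. A quantile fit passes exactly through some observations, and fits at nearby levels share these observations. Two differentiable curves through the same point cross there, unless they are tangent.

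Much of the literature therefore enforces the ordering, by constraints (Takeuchi et al. 2006; Bondell et al. 2010) or by rearrangement (Chernozhukov et al. 2010). Fewer results concern unconstrained fits. Linear regression quantiles are ordered at the mean of the design (Bassett and Koenker 1982). Elsewhere, Neocleous and Portnoy (2008) obtain monotonicity with probability tending to one after restricting the levels to a grid. The closest work is Ghoshal and Chatterjee (2026), who prove non-crossing at all levels for total variation denoising and trace it to the submodularity of the penalty. They also observe that second-order trend filtering can cross. The space-time penalty is of second order and is not submodular, so these results do not apply to it.

In this work we ask whether the separately fitted fields actually cross *at the stations*. We keep the network fixed and let the number $m$ of sampling times grow. We study the exact minimiser, with covariates constant in time and the same smoothing parameters at all levels. Under independence over time and mild distributional bounds, and over a wide range of smoothing parameters of comparable size, the answer is negative at observed times away from the ends of the operating periods. With probability $1-O(1/m)$, the ordering is exact for the whole continuum of levels in $[a,1-a]$, for any fixed $a>0$. To our knowledge, no such result was available for a nonparametric quantile smoother with a second-order penalty.

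The explanation is geometric. A station is a line in three-dimensional space-time, and along that line the fundamental solution of the penalty operator is exactly a multiple of $|t|$. The fitted curves consequently have kinks, which let them touch without crossing. The interactions between stations and between distant times are negligible once the interpolated observations are dense enough. The main probabilistic step is to prove this density at all levels simultaneously.

Section 2 presents the model and the equation satisfied at a station. Section 3 gives a deterministic criterion for non-crossing. Section 4 states the asymptotic results. Section 5 describes two settings in which crossing does occur, and Section 6 discusses the limitations. Proofs are in the Appendices.

## 2. Mathematical framework

Let $\mathcal D\subset\mathbb R^2$ be a bounded connected open set with smooth boundary, and let $\mathbf p_1,\dots,\mathbf p_n\in\mathcal D$ be distinct stations. The sampling times are $t_j=j\tau$, $j=1,\dots,m$, with $\tau=T/m$. Station $i$ may carry a vector $\mathbf x_i\in\mathbb R^q$ of covariates constant in time, such as the altitude and population density used by Di Battista et al. (2025).

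Station $i$ operates on a fixed non-empty set $\mathcal T_i\subset[0,T]$, a finite union of non-degenerate closed intervals. It is silent outside $\mathcal T_i$, and may also miss observations inside it. We denote by $O$ the set of pairs $(i,j)$ for which $y_{ij}$ is observed, and we set
$$\mathcal T_i^r=\{t:[t-r,t+r]\subset\mathcal T_i\}.$$
We fix $r_0\in(0,1]$ smaller than the distances between stations, their distances from $\partial\mathcal D$, and one tenth of the length of each component of each $\mathcal T_i$.

We reparametrise the smoothing parameters as $\lambda=\sqrt{\lambda_D\lambda_T}$ and $\gamma=\sqrt{\lambda_D/\lambda_T}$, and define
$$\langle f,\phi\rangle=\int_0^T\!\!\int_{\mathcal D}\big(\gamma\,\Delta f\,\Delta\phi+\gamma^{-1}\partial_t^2f\,\partial_t^2\phi\big)\,d\mathbf p\,dt,\qquad [f]=\langle f,f\rangle^{1/2}.$$
With $\rho_\alpha(x)=\frac12|x|+(\alpha-\frac12)x$, the functional of Di Battista et al. (2025) becomes
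$$J_\alpha(f,\boldsymbol\beta)=\frac1{|O|}\sum_{(i,j)\in O}\rho_\alpha\big(y_{ij}-\mathbf x_i^\top\boldsymbol\beta-f(\mathbf p_i,t_j)\big)+\frac\lambda2[f]^2. \tag{1}$$
We call $g_i(t)=\mathbf x_i^\top\boldsymbol\beta+f(\mathbf p_i,t)$ the *station curves* of $(f,\boldsymbol\beta)$. Those of a minimiser $(\hat f_\alpha,\hat{\boldsymbol\beta}_\alpha)$ are denoted by $\hat g_{i,\alpha}$.

Throughout, $\gamma$ lies in a fixed interval $[\gamma_-,\gamma_+]\subset(0,\infty)$. Positive constants $c,C$ may depend on this interval, on $\mathcal D$ and $T$, and on the network. They never depend on $m$, the data, the level or the smoothing parameters.

### 2.1. Functional embedding

The functional is minimised over $V\times\mathbb R^q$. Here $V$ consists of the functions in $L^2(0,T;H^2(\mathcal D))\cap H^2(0,T;L^2(\mathcal D))$ with zero normal derivative on $\partial\mathcal D$. This is a closed subspace of $H^2(\mathcal D\times(0,T))$, and elliptic regularity gives $\|f\|_{H^2}\le C([f]+\|f\|_{L^2})$ on it (Lions and Magenes 1972).

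The seminorm vanishes only on affine functions of time. By compactness of the embedding of $H^2$ in $L^2$, every $f\in V$ can therefore be written as
$$f=k_0+k_1t+f_0,\qquad k_0,k_1\in\mathbb R,\qquad\|f_0\|_{H^2}\le C[f]. \tag{2}$$
In three dimensions, $H^2$ embeds in the continuous functions, and restriction to a line is bounded from $H^2$ to $H^1$. Each station curve is thus an affine function plus a term of $H^1$ norm at most $C[f]$. Hence
$$\|g_i\|_{H^1(0,T)}\le C\big([f]+|g_i(s)|+|g_i(s')|\big)\qquad\text{whenever }|s-s'|\ge r_0. \tag{3}$$

### 2.2. Characterisation of the station curves

We first record the optimality conditions, which have the form familiar from kernel quantile regression (Li et al. 2007).

**Proposition 2.1.** *For every $\alpha\in(0,1)$, the functional $J_\alpha$ has a minimiser. There are multipliers $u_{ij}(\alpha)\in[\alpha-1,\alpha]$, common to all minimisers and continuous in $\alpha$, such that*
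$$u_{ij}=\alpha\ \text{ if }y_{ij}>\hat g_{i,\alpha}(t_j),\qquad u_{ij}=\alpha-1\ \text{ if }y_{ij}<\hat g_{i,\alpha}(t_j), \tag{4}$$
*and, for every $(f,\boldsymbol\beta)\in V\times\mathbb R^q$ with station curves $g_i$,*
$$\lambda\langle\hat f_\alpha,f\rangle=\frac1{|O|}\sum_{O}u_{ij}\,g_i(t_j). \tag{5}$$
*Any two minimisers, at levels $\alpha$ and $\alpha'$, satisfy*
$$\lambda[\hat f_{\alpha'}-\hat f_\alpha]^2\le\frac{\alpha'-\alpha}{|O|}\sum_O\big(\hat g_{i,\alpha'}-\hat g_{i,\alpha}\big)(t_j). \tag{6}$$

See Appendix A.1 for the proof. An observation is *interpolated* if $y_{ij}=\hat g_{i,\alpha}(t_j)$. We call it an *anchor* if $\alpha-1<u_{ij}<\alpha$. By (4), every anchor is interpolated.

Set $\kappa=8\lambda|O|\tau$, and let $\delta_t$ be the Dirac mass at $t$.

**Proposition 2.2.** *In the sense of distributions on $(0,T)$,*
$$-\kappa\,\hat g_{i,\alpha}''=\tau\sum_{j:(i,j)\in O}u_{ij}\,\delta_{t_j}+R_i, \tag{7}$$
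*where $R_i$ is smooth and, for every integer $k\ge0$, $r\in(0,r_0]$ and $t\in[r,T-r]$,*
$$|R_i^{(k)}(t)|\le C_k\,\lambda[\hat f_\alpha]\,r^{-k-3/2}. \tag{8}$$
*The same holds for the difference of two minimisers, with the difference of their multipliers in (7) and the seminorm of their difference in (8).*

The proof is in Appendix A.2. At each interior observed time, the slope of the fit therefore jumps by exactly
$$-\frac{u_{ij}}{8|O|\sqrt{\lambda_D\lambda_T}}.$$
Without $R_i$, equation (7) would be the Euler equation for a penalty on $\int(g')^2$. The underlying loss of smoothness is classical: the second-order thin-plate kernel in three dimensions is a cone (Duchon 1977).

## 3. A criterion for non-crossing

The penalty is not submodular in the fitted values as soon as one station has three observations. Indeed, the smallest penalty compatible with given fitted values is a quadratic form vanishing on constants. If it were submodular, it would be a sum of squared differences with non-negative weights. Since it also vanishes on the function $t$, all weights joining different times would be zero, and no function of time would be penalised.

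The ordering must therefore come from a property of the data. The relevant property is the spacing of the anchors.

**Proposition 3.1.** *There is a constant $c_0>0$ with the following property. Let $A\subset(0,1)$ be an interval, and let $r\in(0,r_0]$, $b\ge1$ and $\ell>0$ satisfy $b^4\ell\le c_0r^3$. Fix the data and the smoothing parameters, and suppose that, at every station $i$:*

*(a) every closed subinterval of $\mathcal T_i$ of length $b\tau$ contains an observed time;*

*(b) for every $\alpha\in A$, every closed subinterval of $\mathcal T_i$ of length $\ell$ contains an anchor.*

*Then the station curves are unique for each $\alpha\in A$, and*
$$\hat g_{i,\alpha}(t)\le\hat g_{i,\alpha'}(t)\qquad\text{for all }\alpha<\alpha'\text{ in }A, \tag{9}$$
*at every station $i$ and each of its observed times $t\in\mathcal T_i^r$. Suppose in addition that*

*(c) at no level in $A$ are two consecutive observations of a station $i$, both in $\mathcal T_i^{r/2}$, interpolated.*

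*Then (9) holds at every $t\in\mathcal T_i^r$.*

The proof is given in Appendix A.3. Raising the level adds a positive source term to (7) at each observation that is not interpolated. Closely spaced anchors make the accompanying change in $R_i$ too small to compete with these sources.

## 4. Asymptotic properties

We now let $m\to\infty$. We fix $a\in(0,1/2)$, $\eta\in(0,1/3)$ and $r\in(0,r_0]$, and take $A=[a,1-a]$. Let $o_{ij}$ be the indicator that $y_{ij}$ is observed. The bounds in the following assumptions are uniform in $i$, $j$ and $m$. From now on, constants may also depend on these bounds and on $a,\eta,r$.

**Assumption 1.** *For each $i$, the pairs $(o_{ij},y_{ij})$, $j=1,\dots,m$, are independent. The probability $\omega_{ij}=\mathbb P(o_{ij}=1)$ is at least $\omega_->0$ if $t_j\in\mathcal T_i$, and is zero otherwise.*

**Assumption 2.** *Given $o_{ij}=1$, the response $y_{ij}$ has distribution function $\Pi_{ij}$, density $\pi_{ij}$ and bounded second moment. There is an interval $[y_-,y_+]$ on which $0<\pi_-\le\pi_{ij}\le\pi_+$, with $\Pi_{ij}(y_-)\le a/2$ and $\Pi_{ij}(y_+)\ge1-a/2$.*

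These conditions place no restriction on the joint law of different stations. They also require no smoothness of the true quantiles in time. For $\varsigma\in\{2/3,2\}$, define the range
$$\Lambda_m(\varsigma)=\{(\lambda_D,\lambda_T):\ \gamma_-\le\gamma\le\gamma_+,\ \ m^{-\varsigma+\eta}\le\lambda\le m^{-\eta}\}.$$
The time scale of equation (7) is $\sqrt\lambda$. Up to factors $m^{\eta/2}$, the range $\Lambda_m(2)$ thus covers all scales from the sampling step to the length of the record.

**Theorem 4.1.** *Under Assumptions 1 and 2, the following holds with probability $1-O(1/m)$, simultaneously for all $(\lambda_D,\lambda_T)\in\Lambda_m(2)$. The station curves are unique at every level in $[a,1-a]$, and*
$$\hat g_{i,\alpha}(t_j)\le\hat g_{i,\alpha'}(t_j)$$
*for all $a\le\alpha<\alpha'\le1-a$ and all $(i,j)\in O$ with $t_j\in\mathcal T_i^r$.*

The proof occupies Appendices B.1–B.3. Since the statement is simultaneous, the pair $(\lambda_D,\lambda_T)$ may be selected in $\Lambda_m(2)$ by any data-driven rule, provided it is used at all levels. The theorem can also be applied conditionally on a latent process. For example, it covers fully observed data given by a uniformly bounded random field, with any dependence in space and time, plus independent Gaussian errors of fixed variance.

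To treat the times between observations we add a smoothness condition.

**Assumption 3.** *We have $\Pi_{ij}=\Pi_i(t_j,\cdot)$, where $\Pi_i$ does not depend on $m$, is of class $C^2$ on $[0,T]\times[y_-,y_+]$, and satisfies the inequalities of Assumption 2 at every $t$.*

Let $Q_i(t,\alpha)$ be the $\alpha$-quantile of $\Pi_i(t,\cdot)$, and put
$$\varepsilon_m=\lambda+\Big(\frac{\log m}{m\sqrt\lambda}\Big)^{1/2}.$$

**Theorem 4.2.** *Let Assumptions 1, 2 and 3 hold.*

*(i) With probability $1-O(1/m)$, for all $(\lambda_D,\lambda_T)\in\Lambda_m(2)$,*
$$\max_i\ \sup_{\alpha\in A}\ \sup_{t\in\mathcal T_i^r}|\hat g_{i,\alpha}(t)-Q_i(t,\alpha)|\le C\varepsilon_m.$$

*(ii) With probability tending to one, for all $(\lambda_D,\lambda_T)\in\Lambda_m(2/3)$, the ordering (9) holds at every station $i$ and every $t\in\mathcal T_i^r$.*

See Appendix B.4 for the proof. For small $\eta$, the choice $\lambda=(\log m/m)^{2/5}$ belongs to both ranges. It yields non-crossing curves with uniform error of order $(\log m/m)^{2/5}$, the classical optimal order for twice differentiable regression functions (Stone 1982).

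## 5. Two settings in which crossing occurs

### 5.1. Cubic smoothing splines

One might expect (1) to behave at a station like the cubic quantile smoothing spline. For a fully observed series, this is a minimiser $\tilde g_\alpha$ over $H^2(0,T)$ of
$$\frac1m\sum_{j=1}^m\rho_\alpha\big(y_j-g(t_j)\big)+\frac\lambda2\int_0^T(g'')^2dt.$$
Multipliers and anchors are defined as before, but here anchors produce crossing.

**Proposition 5.1.** *Let $0<s_0<s_1<s_2<T$ be anchors of $\tilde g_\alpha$, with no other interpolated observation in $[s_0,s_2]$. Suppose that $s_1-s_0\ne s_2-s_1$. Then, for every $\alpha'\ne\alpha$ close enough to $\alpha$, the difference $\tilde g_{\alpha'}-\tilde g_\alpha$ changes sign at one of $s_0,s_1,s_2$.*

### 5.2. Locations between the stations

Theorem 4.1 cannot be extended to the whole spatial domain, even for two fixed levels.

**Proposition 5.2.** *Let $n\ge3$, with no covariates and no missing data, and let $\lambda_D=\lambda_T=m^{-2/5}$. For almost every network $(\mathbf p_1,\dots,\mathbf p_n)$, there are $\mathbf p\in\mathcal D$ and $\sigma_1,\dots,\sigma_n>0$ with the following property. If the $y_{ij}\sim N(0,\sigma_i^2)$ are independent and $0<\alpha<\alpha'<1$ are fixed, then*
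$$\frac1T\int_0^T\big(\hat f_{\alpha'}-\hat f_\alpha\big)(\mathbf p,t)\,dt$$
*converges in probability to a negative number.*

Both propositions are proved in Appendix C.

## 6. Discussion

For a fixed, frequently sampled network satisfying our assumptions, non-crossing constraints at the interior observation points are asymptotically redundant, because the separate fits already satisfy them. Constraints remain relevant at unmonitored locations. Alternatively, interpolating the station curves with non-negative spatial weights, common to all levels, gives ordered maps at every time at which all the curves are ordered.

Our results concern the exact minimiser of (1). The implementation of Di Battista et al. (2025) uses cubic B-splines in time, which round off the kinks, and we do not claim exact ordering for it. Proposition 2.2 suggests studying discretisations that can represent these kinks.

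We have also not treated the ends of the operating periods, time-varying covariates, smoothing parameters tuned separately at each level, or growing networks. The constant $c_0$ is not explicit, so the results give no numerical guarantee for short records.

## References

- Bassett, G. and Koenker, R. (1982). An empirical quantile function for linear models with iid errors. In: *Journal of the American Statistical Association* 77, pp. 407–415.
- Bondell, H. D., Reich, B. J., and Wang, H. (2010). Noncrossing quantile regression curve estimation. In: *Biometrika* 97, pp. 825–838.
- Castiglione, C., Arnone, E., Bernardi, M., Farcomeni, A., and Sangalli, L. M. (2025). PDE-regularised spatial quantile regression. In: *Journal of Multivariate Analysis* 205.
- Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2010). Quantile and probability curves without crossing. In: *Econometrica* 78, pp. 1093–1125.
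- Di Battista, I., De Sanctis, M. F., Arnone, E., Castiglione, C., Palummo, A., and Sangalli, L. M. (2025). *A semiparametric space-time quantile regression model*. MOX Report 33/2025, Politecnico di Milano.
- Duchon, J. (1977). Splines minimizing rotation-invariant semi-norms in Sobolev spaces. In: *Constructive Theory of Functions of Several Variables*. Springer, pp. 85–100.
- Ghoshal, D. and Chatterjee, S. (2026). *An exact pointwise characterization for total variation denoising in quantile regression*. arXiv: 2605.01237.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. In: *Journal of the American Statistical Association* 58, pp. 13–30.
- John, F. (1955). *Plane Waves and Spherical Means Applied to Partial Differential Equations*. Interscience.
- Li, Y., Liu, Y., and Zhu, J. (2007). Quantile regression in reproducing kernel Hilbert spaces. In: *Journal of the American Statistical Association* 102, pp. 255–268.
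- Lions, J.-L. and Magenes, E. (1972). *Non-Homogeneous Boundary Value Problems and Applications*. Springer.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. In: *The Annals of Probability* 18, pp. 1269–1283.
- Neocleous, T. and Portnoy, S. (2008). On monotonicity of regression quantile functions. In: *Statistics & Probability Letters* 78, pp. 1226–1229.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. In: *The Annals of Statistics* 10, pp. 1040–1053.
- Takeuchi, I., Le, Q. V., Sears, T. D., and Smola, A. J. (2006). Nonparametric quantile estimation. In: *Journal of Machine Learning Research* 7, pp. 1231–1264.

## Appendix A. Deterministic results

### A.1. Proof of Proposition 2.1

Along a minimising sequence, the fitted values and the components $f_0$ in (2) are bounded. Hence the values $k_0+k_1t_j+\mathbf x_i^\top\boldsymbol\beta$, $(i,j)\in O$, are bounded. Replacing $(k_0,k_1,\boldsymbol\beta)$ by the triple of least norm with the same values gives a bounded minimising sequence. Since $J_\alpha$ is convex and continuous, any weak limit point is a minimiser.

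The subdifferential sum rule gives multipliers satisfying (4) and (5). Consider two minimisers, at levels $\alpha$ and $\alpha'$, and put $w_i=\hat g_{i,\alpha'}-\hat g_{i,\alpha}$. The number $v_{ij}=\alpha-u_{ij}\in[0,1]$ is $0$ if the fit is below $y_{ij}$, and $1$ if it is above. Thus $(v_{ij}'-v_{ij})w_i(t_j)\ge0$, where primes refer to level $\alpha'$. Subtracting the two equations (5), and testing with the difference of the minimisers, gives (6).

Choose $\phi_{ij}\in V$ equal to one at $(\mathbf p_i,t_j)$ and to zero at the other design points. Then
$$u_{ij}'-u_{ij}=\lambda|O|\,\langle\hat f_{\alpha'}-\hat f_\alpha,\phi_{ij}\rangle.$$
For $\alpha'=\alpha$, this and (6) show that the multipliers are unique. Comparison with $J_\alpha(0,\mathbf 0)$ bounds the fitted values locally uniformly in $\alpha$. Hence the right side of (6) tends to zero as $\alpha'\to\alpha$, which proves continuity. ∎

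### A.2. Proof of Proposition 2.2

Write $z=(\mathbf p,t)$ and $\mathcal L=\gamma\Delta^2+\gamma^{-1}\partial_t^4$. This operator is elliptic, with symbol $S(\vartheta)=\gamma(\vartheta_1^2+\vartheta_2^2)^2+\gamma^{-1}\vartheta_3^4$. The plane-wave formula of John (1955) gives the fundamental solution
$$\Gamma(z)=-\frac1{16\pi^2}\int_{\mathbb S^2}\frac{|z\cdot\vartheta|}{S(\vartheta)}\,d\vartheta .$$
Indeed, $\mathcal L|z\cdot\vartheta|=2S(\vartheta)\delta_0''(z\cdot\vartheta)$, and by Radon inversion $-(8\pi^2)^{-1}\int_{\mathbb S^2}\delta_0''(z\cdot\vartheta)\,d\vartheta$ is the Dirac mass in $\mathbb R^3$.

The function $\Gamma$ is homogeneous of degree one, and smooth off the origin by ellipticity. Thus $|\partial^{\mathbf k}\Gamma(z)|\le C_{\mathbf k}|z|^{1-|\mathbf k|}$. This bound is uniform in $\gamma$, which only rescales $\mathbf p$. On the time axis, the substitution $s=\vartheta_3^2$ gives
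$$\Gamma(\mathbf 0,t)=-\frac{|t|}{8\pi}\int_0^1\frac{ds}{\gamma(1-s)^2+\gamma^{-1}s^2}=-\frac{|t|}{16}. \tag{A1}$$

Let $B$ be the open ball of radius $r$ about $(\mathbf p_i,t)$. It lies in $\mathcal D\times(0,T)$ and meets no other station. By (2) and Poincaré's inequality, we can subtract from $\hat f_\alpha$ an affine function of $z$ so that the result $\tilde f$ satisfies $\|\tilde f\|_{L^1(B)}\le Cr^{7/2}[\hat f_\alpha]$. By (5), in $B$,
$$\mathcal L\tilde f=\frac1{\lambda|O|}\sum_ju_{ij}\,\delta_{(\mathbf p_i,t_j)}.$$

Let $\varphi$ be a smooth cut-off supported in $B$, equal to one on the concentric ball of radius $r/2$, with derivatives of order $k$ bounded by $C_kr^{-k}$. Leibniz's rule gives
$$\mathcal L(\varphi\tilde f)=\varphi\,\mathcal L\tilde f+\sum_{|\mathbf k|\le3}\partial^{\mathbf k}(\varphi_{\mathbf k}\tilde f),$$
where $|\varphi_{\mathbf k}|\le Cr^{|\mathbf k|-4}$ and $\varphi_{\mathbf k}$ vanishes on the inner ball. Convolving with $\Gamma$, we obtain
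$$\varphi\tilde f=\Gamma*(\varphi\,\mathcal L\tilde f)+H,\qquad H=\sum_{|\mathbf k|\le3}(\partial^{\mathbf k}\Gamma)*(\varphi_{\mathbf k}\tilde f).$$

By (A1), the first term is piecewise linear along the station. Near $t$, its second time derivative is $-(8\lambda|O|)^{-1}\sum_ju_{ij}\delta_{t_j}$. The function $H$ is smooth in the inner ball, and
$$|\partial_t^{k+2}H(\mathbf p_i,t)|\le C_kr^{-k-5}\|\tilde f\|_{L^1(B)}\le C_kr^{-k-3/2}[\hat f_\alpha].$$
Since $\kappa\le8nT\lambda$, this proves (7) and (8), with $R_i=-\kappa\,\partial_t^2H(\mathbf p_i,\cdot)$ near $t$. We have only used the linear relation (5), so the argument also applies to differences. ∎

### A.3. Proof of Proposition 3.1

We take $c_0\le1/2$, so that $\ell\le r/2$. Fix $\alpha\in A$ and let $\alpha'\in A$ be close to it, possibly equal. For any two corresponding minimisers, set
$$d=\alpha'-\alpha,\qquad F=\hat f_{\alpha'}-\hat f_\alpha,\qquad w_i=\hat g_{i,\alpha'}-\hat g_{i,\alpha}.$$

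*Size of the difference.* By continuity of the multipliers, the anchors at $\alpha$ remain anchors at $\alpha'$. So $w_i$ vanishes at them. By (b) and (3), $\|w_i\|_{H^1}\le C[F]$. Every point of $\mathcal T_i$ is within $\ell$ of a zero of $w_i$, whence $|w_i|\le C\sqrt\ell\,[F]$ on $\mathcal T_i$. Inequality (6) now gives
$$\lambda[F]\le C|d|\sqrt\ell. \tag{A2}$$
In particular, the station curves are unique and continuous in the level.

*The source terms.* For $\alpha'$ close enough to $\alpha$, each observation is either interpolated at both levels or satisfies $v'_{ij}=v_{ij}$. To see this, note that an observation not interpolated at $\alpha$ keeps the sign of its residual. If it is interpolated at $\alpha$ but not at $\alpha'$, then $v'_{ij}\in\{0,1\}$, and continuity of the multipliers forces $v_{ij}=v'_{ij}$.

Let $\mathcal Z_i$ be the set of times interpolated at both levels at station $i$. At all its other observed times we thus have $u'_{ij}-u_{ij}=d$. By Proposition 2.2, off $\mathcal Z_i$,
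$$-\kappa w_i''=\tau d\sum_{j:(i,j)\in O}\delta_{t_j}+R.$$
By (8) and (A2), if $c_0$ is small enough then, on $\mathcal T_i^{r/2}$,
$$|R|\le C|d|\sqrt\ell\,r^{-3/2}\le\frac{|d|}{16b^2}.$$

*Sign of the difference.* Let $d\neq0$ and $t\in\mathcal T_i^r$. If $t\in\mathcal Z_i$, then $w_i(t)=0$. Otherwise let $s<t<s'$ be the neighbouring points of $\mathcal Z_i$. Both are within $\ell$ of $t$, so $[s,s']\subset\mathcal T_i^{r/2}$.

Put $L=s'-s$. The Dirichlet Green function $K(t,t')=(t\wedge t'-s)(s'-t\vee t')/L$ satisfies
$$K(t,t')\ge\frac{(t-s)(s'-t)}{L^2}\min(t'-s,s'-t'),\qquad\int_s^{s'}K(t,t')\,dt'=\frac{(t-s)(s'-t)}2.$$
Therefore
$$\frac{\kappa w_i(t)}d\ge(t-s)(s'-t)\Big(\frac\tau{L^2}\sum_j\min(t_j-s,s'-t_j)-\frac1{32b^2}\Big),$$
where the sum runs over the observed times in $(s,s')$.

Suppose the sum is not empty. If $L\le4b\tau$, the first term in the bracket is at least $\tau^2/L^2\ge1/(16b^2)$. If $L>4b\tau$, then by (a) the middle half of $[s,s']$ contains at least $L/(4b\tau)$ observed times, and the first term is at least $1/(16b)$. In both cases $w_i(t)/d>0$.

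The sum is not empty if $t$ is observed, and under (c) it is never empty. For such $t$, the difference quotients of $\alpha\mapsto\hat g_{i,\alpha}(t)$ at each point of $A$ are non-negative for all small increments. A continuous function on an interval with this property is non-decreasing. ∎

## Appendix B. Asymptotic results

Throughout this appendix, $m$ is large, $\alpha\in[a,1-a]$ and $(\lambda_D,\lambda_T)\in\Lambda_m(2)$. We set $\xi=(\log m)/m$ and $r_\lambda=\lambda^{1/8}$. We put $u_{ij}=0$ at missing observations and omit the subscript $\alpha$. For a continuous, piecewise $C^2$ function $x$, we write $x''(I)$ for the mass that its second derivative gives to an interval $I$.

### B.1. Preliminary bounds

Let $\zeta_{ij}=\Pi_{ij}(y_{ij})$. Given the missingness indicators of a station, its observed $\zeta_{ij}$ are independent and uniform. There is an event $\mathcal G$, of probability $1-O(1/m)$, on which $\sum_O|y_{ij}|\le Cm$ and, for every station,
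$$\tau\sum_{t_j\in I}o_{ij}\ge\frac{\omega_-}2|I|-C\xi\qquad\text{for all intervals }I\subset\mathcal T_i, \tag{B1}$$
$$\sup_{z\in[0,1]}\Big|\tau\sum_{t_j\in I}o_{ij}\big(\mathbb 1\{\zeta_{ij}\le z\}-z\big)\Big|\le C\big(\sqrt{\xi|I|}+\xi\big)\qquad\text{for all intervals }I. \tag{B2}$$
The first bound follows from Chebyshev's inequality. The other two follow from Hoeffding's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), with a union bound over at most $nm^2$ runs of indices.

On $\mathcal G$ we have $|O|\asymp m$ and $\kappa\asymp\lambda$, and condition (a) of Proposition 3.1 holds with $b=C\log m$. Comparison with $J_\alpha(0,\mathbf 0)$ gives $\lambda[\hat f]^2\le C$ and $\sum_O|\hat g_i(t_j)|\le Cm$. By (B1), every subinterval of $\mathcal T_i$ of length $r_0$ then contains a point where $|\hat g_i|\le C$. So (3) yields
$$\|\hat g_i\|_{H^1}\le C(1+[\hat f])\le C\lambda^{-1/2}. \tag{B3}$$

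Let $0<\varepsilon\le a/2$, and suppose that $\Pi_{ij}(\hat g_i(t_j))>\alpha+\varepsilon$ at all observed times of an interval $I\subset\mathcal T_i$. By (4), at those times $-u_{ij}\ge\mathbb 1\{\zeta_{ij}\le\alpha+\varepsilon\}-\alpha$. Then (B1), (B2) and the arithmetic-geometric mean inequality give
$$-\tau\sum_{t_j\in I}u_{ij}\ge\frac{\omega_-\varepsilon}4|I|-\frac{C\xi}\varepsilon. \tag{B4}$$
We use this through the following barrier argument.

**Lemma B.1.** *Let $x$ be continuous and piecewise $C^2$ on $[t_0-s,t_0+s]$, and let $\mu,\nu>0$. Suppose that $\max x<\mu s^2/(4\kappa)$, and that $\kappa x''(I)\ge\mu|I|-\nu$ for every closed interior interval $I$ on which $x>0$. Then $x(t_0)\le\nu^2/(\mu\kappa)$.*

*Proof.* The function $\bar x(t)=x(t)-\mu(t-t_0)^2/(4\kappa)$ is negative at both ends. If the claim fails, $\bar x$ has a maximum $M>\nu^2/(\mu\kappa)$ at an interior point $t^*$, where its left derivative is non-negative. Let $t^*+L$ be its first zero to the right. For $0\le t<L$, the hypothesis applied to $[t^*,t^*+t]$ shows that the right derivative satisfies $\kappa\bar x'(t^*+t)\ge\mu t/2-\nu$. Integration gives
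$$-\kappa M\ge\mu L^2/4-\nu L\ge-\nu^2/\mu,$$
a contradiction. ∎

Put $\theta=a/(16\pi_+)$, so that $\Pi_{ij}(y_+-4\theta)\ge1-3a/4\ge\alpha+a/4$. Take $x=\hat g_i-(y_+-4\theta)$, $t_0\in\mathcal T_i^{r_\lambda}$ and $s=r_\lambda/2$. By (8), $|R_i|\le C\lambda^{5/16}$ on $[t_0-s,t_0+s]$. Thus (7) and (B4), with $\varepsilon=a/4$, give the second hypothesis of Lemma B.1 with $\mu=c$ and $\nu=C\xi$. The first holds by (B3), since $s^2/\kappa\asymp\lambda^{-3/4}$.

Hence $x(t_0)\le C\xi^2/\lambda\le\theta$. The lower bound is symmetric, so on $\mathcal G$
$$y_-+3\theta\le\hat g_i\le y_+-3\theta\qquad\text{on }\mathcal T_i^{r_\lambda}. \tag{B5}$$

### B.2. An unstable recursion

On a window without anchors, equation (7) becomes a recursion driven by the signs of the residuals. We show that this recursion is very unlikely to remain bounded. Let $\mathcal Y=[y_-+2\theta,y_+-2\theta]$, and note that $\Pi_{ij}$ and $1-\Pi_{ij}$ are at least $2\theta\pi_-$ on $\mathcal Y$.

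Fix a station and omit its index. Take $k$ consecutive sampling times in its operating set, relabelled $t_1,\dots,t_k$. Given deterministic $h>0$, $\alpha\in[a,1-a]$ and $P_1,\dots,P_k\in\mathbb R$, define recursively
$$G_j=P_j-h^2\sum_{l<j}(j-l)U_l,\qquad U_l=o_l\big(\alpha-\mathbb 1\{y_l\le G_l\}\big). \tag{B6}$$

**Lemma B.2.** *There are constants $c,C$, not depending on the $P_j$, such that, if $h\le c$ and $kh\ge C\log(1/h)$, then*
$$\mathbb P(G_1,\dots,G_k\in\mathcal Y)\le Ce^{-ckh}.$$

*Proof.* Let $(\tilde G,\tilde U)$ be an independent copy of $(G,U)$. Put $X_0=0$ and
$$X_j=G_j-\tilde G_j,\qquad Z_j=(X_j-X_{j-1})/h,\qquad D_j=\tilde U_j-U_j.$$
Then $X_1=Z_1=0$, $|D_j|\le1$, and
$$Z_{j+1}=Z_j+hD_j,\qquad X_{j+1}=X_j+hZ_{j+1}.$$

Let $\mathcal S_j$ be the event that both copies lie in $\mathcal Y$ at indices $1,\dots,j$. This event, $X_j$ and $Z_j$ are determined by the data with index below $j$. Write $\mathbb E_j$ for the expectation given those data. On $\mathcal S_j$,
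$$\mathbb E_jD_j=\omega_j\big(\Pi_j(G_j)-\Pi_j(\tilde G_j)\big)=\mu_jX_j,\qquad\omega_-\pi_-\le\mu_j\le\pi_+,$$
and $\mathbb E_jD_j^2\ge\omega_j\Pi_j(G_j)(1-\Pi_j(G_j))\ge c$.

Set $N_j=X_j^2+Z_j^2$ and $W_j=X_jZ_j+\sigma Z_j^2$, where $\sigma\in(0,1/2]$. Then $|W_j|\le N_j$, and
$$W_{j+1}-W_j=hZ_j^2+hD_j\big(X_j+2(\sigma+h)Z_j\big)+(\sigma+h)h^2D_j^2.$$
Fix $\sigma\le\min(1,\omega_-\pi_-)/(4\pi_+)$ and let $h\le\sigma$. On $\mathcal S_j$, the conditional mean of this increment is
$$h\big(Z_j^2+\mu_jX_j^2+2(\sigma+h)\mu_jX_jZ_j\big)+(\sigma+h)h^2\,\mathbb E_jD_j^2\ \ge\ 2c_1h(N_j+h),$$
for some $c_1>0$. Conditionally, the increment lies in an interval of length $Ch(\sqrt{N_j}+h)$. Hoeffding's lemma (Hoeffding 1963) therefore gives $c_2>0$ such that, on $\mathcal S_j$,
$$\mathbb E_je^{-\psi(W_{j+1}-W_j)}\le e^{-c_1\psi h(N_j+h)}\qquad\text{for }0<\psi\le c_2/h.$$

Let $\psi_j=c_2/h$ for $j\le\lceil k/2\rceil$, and $\psi_{j+1}=\psi_j/(1+c_1h)$ afterwards. Then $(\psi_j-\psi_{j+1})|W_j|\le c_1\psi_{j+1}hN_j$. Hence, on $\mathcal S_j$,
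$$\mathbb E_je^{-\psi_{j+1}W_{j+1}}\le e^{-\psi_jW_j-c_1\psi_{j+1}h^2}.$$
Since $\mathcal S_{j+1}\subset\mathcal S_j$ and $W_1=0$, iteration yields
$$\mathbb E\big[\mathbb 1_{\mathcal S_k}e^{-\psi_kW_k}\big]\le e^{-ckh}.$$

On $\mathcal S_k$ we have $|W_k|\le C/h^2$, and the condition on $kh$ ensures $\psi_k\le h^2$. Thus $\mathbb P(\mathcal S_k)\le Ce^{-ckh}$. Finally, $\mathbb P(\mathcal S_k)$ is the square of the probability in the statement. ∎

### B.3. Proof of Theorem 4.1

Put $h=\tau/\sqrt\kappa$ and $k=\lceil h^{-1}\log^2m\rceil$. On $\mathcal G$ we have $c/m\le h\le Cm^{-\eta/2}$ and
$$k\tau/r_\lambda\le C\lambda^{3/8}\log^2m\le m^{-\eta/4}. \tag{B7}$$
Let $\mathcal B$ be the event that $\mathcal G$ holds and that, for some level, smoothing parameters and station, $k$ consecutive sampling times in $\mathcal T_i^{r_\lambda}$ contain no anchor. We show that $\mathbb P(\mathcal B)=O(1/m)$.

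*Reduction to polynomially many recursions.* Consider such a window, relabelled $t_1,\dots,t_k$, and omit the index $i$. There $u_l=o_l(\alpha-v_l)$ with $v_l\in\{0,1\}$, where we set $v_l=0$ if $o_l=0$. Integrating (7) twice gives
$$\hat g(t)=\Phi(t)-\frac\tau\kappa\sum_{l=1}^ku_l\,(t-t_l)_+,\qquad\Phi''=-R/\kappa,\qquad t\in[t_1,t_k].$$
By (B5), $|\Phi|\le Cm^2$ on the window. By (8) and (B3), the Taylor polynomial of $\Phi$ of degree $K$ has error at most $C_K\lambda^{-1/2}(k\tau/r_\lambda)^{K+1}$. By (B7), this is below $1/(2m)$ for some $K$ depending only on $\eta$.

The polynomials of degree at most $K$ that are bounded by $Cm^2$ on the window admit a uniform $1/(4m)$-net with at most $m^C$ elements. We also round $\alpha$ and $h^2$ to grids of mesh $m^{-4}$. This changes $h^2\sum_{l<j}(j-l)o_l(\alpha-v_l)$ by at most $2m^{-2}$.

We obtain a deterministic family of at most $m^C$ tuples, each consisting of a station, a window, a polynomial $P$ and numbers $\alpha,h$. Every tuple has $kh\ge\frac12\log^2m$ and satisfies the hypotheses of Lemma B.2. On $\mathcal B$, for some tuple and some pattern $v$, the numbers
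$$G_j(o,v)=P(t_j)-h^2\sum_{l<j}(j-l)\,o_l(\alpha-v_l)$$
are within $1/m$ of $\hat g(t_j)$. By (B5), they all lie in $\mathcal Y$. By (4), at the observed times,
$$y_j\le G_j(o,v)+1/m\ \text{ if }v_j=1,\qquad y_j\ge G_j(o,v)-1/m\ \text{ if }v_j=0. \tag{B8}$$
The other stations enter only through the choice of the tuple. This is why no assumption on their joint law is needed.

*Probability for one tuple.* Fix a tuple and a pattern $(o,v)$ for which all $G_j=G_j(o,v)$ lie in $\mathcal Y$. These numbers are now deterministic. The probability that the missingness pattern is $o$ and that (B8) holds is a product of $k$ factors, each of the form
$$1-\omega_j,\qquad\omega_j\Pi_j(G_j+1/m)\qquad\text{or}\qquad\omega_j\big(1-\Pi_j(G_j-1/m)\big).$$
Each factor is at most $1+C/m$ times the same expression without $\pm1/m$. The product of the latter expressions is exactly the probability that recursion (B6), with $P_j=P(t_j)$, generates the pattern $(o,v)$.

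Summing over the patterns, and using $k\le m$ and Lemma B.2, gives the bound $C\exp(-c\log^2m)$ for each tuple. Therefore
$$\mathbb P(\mathcal B)\le Cm^C\exp(-c\log^2m)=O(1/m).$$

*Conclusion.* Every subinterval of $\mathcal T_i$ of length $3r_\lambda$ has its middle third in $\mathcal T_i^{r_\lambda}$. By (B7), that third contains $k$ consecutive sampling times. So on $\mathcal G\setminus\mathcal B$, conditions (a) and (b) hold with $b=C\log m$ and $\ell=3r_\lambda$. Since $b^4\ell\le Cm^{-\eta/8}\log^4m\to0$, Proposition 3.1 applies throughout $\Lambda_m(2)$. ∎

### B.4. Proof of Theorem 4.2

We work on $\mathcal G$. By the implicit function theorem, $Q_i$ is $C^2$ on $[0,T]\times[a/2,1-a/2]$. Also, $\varepsilon_m\to0$ uniformly on $\Lambda_m(2)$. Put $e_i=\hat g_i-Q_i(\cdot,\alpha)$.

*Part (i).* We first improve the bound on $[\hat f]$. Let $f^*(\mathbf p,t)=\sum_i\varphi_i(\mathbf p)Q_i(t,\alpha)$, where the $\varphi_i$ are smooth, have disjoint compact supports in $\mathcal D$, and satisfy $\varphi_i(\mathbf p_i)=1$. Then $f^*\in V$ and $[f^*]\le C$. By (4), at each observation,
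$$u_{ij}\,e_i(t_j)\le\big(\alpha-\mathbb 1\{\zeta_{ij}\le\alpha\}\big)e_i(t_j).$$
We test (5) with $(\hat f-f^*,\hat{\boldsymbol\beta})$, sum by parts, and use (B2) and the first inequality in (B3). This gives
$$\lambda\langle\hat f,\hat f-f^*\rangle\le C\sqrt\xi\,\max_i\|e_i\|_{H^1}\le C\sqrt\xi\,(1+[\hat f]).$$
Consequently,
$$\lambda[\hat f]\le C(\lambda+\sqrt\xi)\le C\varepsilon_m, \tag{B9}$$
and $|R_i|\le C\varepsilon_m$ on $\mathcal T_i^{r/2}$.

Take $\varepsilon=C_1\varepsilon_m$, with $C_1$ a large constant, and $x=\hat g_i-Q_i(\cdot,\alpha+\varepsilon)$. By (7) and (B4), on the intervals $I\subset\mathcal T_i^{r/2}$ where $x>0$,
$$\kappa x''(I)\ge\frac{\omega_-\varepsilon}8|I|-\frac{C\xi}\varepsilon.$$
By (B5), $x\le y_+-y_-$ on $\mathcal T_i^{r/2}$, while $\varepsilon/\kappa\ge cC_1$. For large $C_1$, Lemma B.1 thus applies with $s=r/2$ at every $t_0\in\mathcal T_i^r$. Since $\varepsilon_m^4\ge\xi^2/\lambda$, it gives
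$$x(t_0)\le\frac{C\xi^2}{\varepsilon^3\lambda}\le C\varepsilon_m.$$
As $Q_i$ is Lipschitz in the level, $e_i(t_0)\le C\varepsilon_m$. The lower bound is symmetric.

*Part (ii).* We verify condition (c). Apply part (i) with $r/4$ in place of $r$. At the observed times in $\mathcal T_i^{r/4}$, the number $-u_{ij}$ then lies between $\mathbb 1\{\zeta_{ij}\le\alpha-C\varepsilon_m\}-\alpha$ and $\mathbb 1\{\zeta_{ij}\le\alpha+C\varepsilon_m\}-\alpha$. By (7), (B2) and (B9), every interval $I\subset\mathcal T_i^{r/4}$ with $|I|\le\sqrt\lambda$ satisfies
$$\kappa|e_i''(I)|\le C\Big(\varepsilon_m\sqrt\lambda+\big(\xi\sqrt\lambda\big)^{1/2}+\xi\Big)\le C\varepsilon_m\sqrt\lambda.$$
On such an interval of length $\sqrt\lambda$, the oscillation of $e_i'$ is therefore at most $C\varepsilon_m/\sqrt\lambda$. By part (i), so is the absolute value of its mean. For smoothing parameters in $\Lambda_m(2/3)$, we conclude that
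$$|e_i|+|e_i'|\le C\varepsilon_m/\sqrt\lambda\le Cm^{-\eta/2}\qquad\text{almost everywhere on }\mathcal T_i^{r/2}.$$

Since $\Pi_i(t,Q_i(t,\alpha))$ is constant and $\Pi_i$ is $C^2$, the function $t\mapsto\Pi_i(t,\hat g_i(t))$ has Lipschitz constant at most $Cm^{-\eta/2}$ on each component of $\mathcal T_i^{r/2}$. It equals $\zeta_{ij}$ at an interpolated observation. By (a), consecutive observations in $\mathcal T_i^{r/2}$ lie in the same component, at most $C\log m$ steps apart.

If (c) fails for some level and smoothing parameters, there are thus two observed indices of one station with
$$0<j'-j\le C\log m,\qquad|\zeta_{ij'}-\zeta_{ij}|\le Cm^{-\eta/2}\xi.$$
By a union bound, this event has probability at most $Cm^{-\eta/2}\log^2m\to0$. Conditions (a) and (b) were verified in Appendix B.3, so Proposition 3.1 completes the proof. ∎

## Appendix C. Crossing results

### C.1. Proof of Proposition 5.1

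The proof of Proposition 2.1 applies without change to the cubic spline. Put $d=\alpha'-\alpha$ and $w=\tilde g_{\alpha'}-\tilde g_\alpha$. For small $d$, the three anchors persist, so $w$ vanishes at them. The analogue of (6) gives $\lambda\|w''\|_{L^2}^2\le|d|\,\|w\|_\infty$. Together with the zeros of $w$, this shows that $w\to0$ uniformly as $d\to0$.

The other residuals in $[s_0,s_2]$ thus keep their signs. Hence $w$ is a $C^2$ cubic spline satisfying $\lambda m\,w''''=d\sum_j\delta_{t_j}$ on $(s_0,s_1)$ and on $(s_1,s_2)$.

Suppose that $w'$ vanishes at all three anchors, and write $s_2-s_1=L\tau$. Integrating the equation over $(s_1,s_2)$ against $(t-s_1)(s_2-t)^2/(s_2-s_1)^2$ gives
$$\lambda m\,w''(s_1)=d\tau\sum_{l=1}^{L-1}\frac{l(L-l)^2}{L^2}=\frac{d\tau(L^2-1)}{12}.$$
By reflection, the same formula holds with $L=(s_1-s_0)/\tau$. The two spans are then equal, contrary to the hypothesis. So $w'\ne0$ at one of the three zeros, and $w$ changes sign there. ∎

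### C.2. Proof of Proposition 5.2

Let $V_0$ be the space of functions in $H^2(\mathcal D)$ with zero normal derivative. We call $\chi\in V_0$ a *spline* if $\int_{\mathcal D}\Delta\chi\,\Delta\phi=0$ for every $\phi\in V_0$ vanishing at the stations. By the Lax–Milgram theorem, exactly one spline takes prescribed values at the stations. Thus $\chi=\sum_i\chi(\mathbf p_i)\chi_i$, where the cardinal splines $\chi_i$ sum to one. Since $\Delta^2\chi$ is a combination of Dirac masses at the stations, splines are $C^1$ in $\mathcal D$ and analytic off the stations.

Let $\chi$ be the spline of the network $\{\mathbf p_1,\mathbf p_2\}$ with values $1$ and $0$. It is analytic and non-constant on the connected set $\mathcal D\setminus\{\mathbf p_1,\mathbf p_2\}$, so $\nabla\chi(\mathbf p_3)\ne0$ for almost every $\mathbf p_3$. It is also a spline of the full network. Because the $\chi_i$ sum to one, it follows that $\nabla\chi_i(\mathbf p_3)\ne0$ for some $i\ne3$.

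As $\chi_i(\mathbf p_3)=0$, there is a nearby point $\mathbf p$ with $\chi_i(\mathbf p)<0$. We take $\sigma_l=1$ for $l\neq i$, and $\sigma_i$ so large that $\sum_l\sigma_l\chi_l(\mathbf p)<0$.

Testing (5) with functions constant in time shows that the time average of $\hat f_\alpha$ is a spline. Hence
$$\frac1T\int_0^T\hat f_\alpha(\mathbf p,t)\,dt=\sum_l\chi_l(\mathbf p)\,\frac1T\int_0^T\hat g_{l,\alpha}(t)\,dt.$$

Assumptions 1–3 hold, with $a$ chosen so that both levels lie in $[a,1-a]$. For $\lambda=m^{-2/5}$, (B9) gives $[\hat f_\alpha]\le C$ on $\mathcal G$, and by (B3) the station curves are uniformly bounded on $[0,T]$. Theorem 4.2(i), with $r$ arbitrarily small, then shows that their time averages converge in probability to $\sigma_lz_\alpha$, where $z_\alpha$ is the standard normal quantile. The limit in the statement is therefore
$$(z_{\alpha'}-z_\alpha)\sum_l\sigma_l\chi_l(\mathbf p)<0.\qquad ∎$$
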